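\documentclass[12pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{How Many Firms Should Compete?\\ Secrecy and Persistence in R\&D under Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-stage R\&D competition of Song and Zhao with any number of identical firms. The first stage may be infeasible, breakthroughs and exit are private, and independent inventors share the intermediate prize. If the research cost is below a bound that does not depend on the number of firms, the game has a unique Nash equilibrium outcome, which we compute. Breakthroughs are kept secret throughout the search exactly when the number of firms is at most an explicit threshold $n^*$. Suppose that $n^*\ge2$ and that the second stage is no faster than the first. Then, for small costs, the probability of success is maximized by exactly $n^*$ firms. Each entrant up to $n^*$ reduces the probability of abandoning a feasible project by a factor that grows without bound as the cost falls, while every larger industry stays within a constant factor of a monopoly. When the second stage is strictly slower, no other way of dividing the prizes among $n\le n^*$ firms improves the order of this probability.
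\end{abstract}

\section{Introduction}

An agency that sponsors a difficult technology must decide how many firms to let in. Suppose that it wants a new kind of battery. A firm must first find a stable electrolyte, which may not exist, and then turn it into a product. A firm that finds the electrolyte can patent it, which brings a reward but lets its rivals join the development, or it can say nothing. A firm that finds nothing eventually gives up, and how soon it does so depends on what it reads into its rivals' silence. Does another competitor make success more likely? If not always, what is the best number of competitors?

Song and Zhao \cite{SZ} introduced a model of this situation. With two firms, they found a symmetric equilibrium in which early solutions are disclosed and late ones are withheld, and they showed that a duopoly can be less likely to succeed than a monopoly. They left larger industries open. In this paper we solve the game for every number of identical firms when the research cost is small relative to the prizes. The comparison across industry sizes turns on an effect that cannot be seen with two firms: the number of firms determines whether breakthroughs stay secret.

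We first characterize all Nash equilibria, allowing asymmetry, randomization and delayed disclosure. For costs below a bound that is independent of the number $n$ of firms, the outcome is unique. All firms exit at the same date, and they withhold exactly the solutions found in a final period of explicit length. There is a threshold $n^*$ such that this period covers the whole search when $n\le n^*$ and has a bounded length when $n>n^*$.

We then turn to welfare, measured as in \cite{SZ} by the probability of success. Let $H$ and $\mu$ be the success rates in the two stages, $p_1$ and $p_2$ the prizes, and $c$ the flow cost. Let $F_n$ be the probability that a feasible project is abandoned. If $\mu<H$, then as $c\to0$,
\[
F_n\asymp c^{\,nH/(H+(n-1)\mu)}\quad\text{for }n\le n^*,
\qquad
F_n\asymp c\quad\text{uniformly over }n>n^* .
\]
Each firm up to $n^*$ improves the exponent, and the next firm takes it back to the monopoly value. We have $n^*\ge2$ exactly when $p_1H\le p_2\mu$, a case that \cite{SZ} exclude by assumption. In that case, for $\mu\le H$ and small costs, \emph{the best number of firms is the largest number that can keep a secret}. If $\mu>H$, the intermediate prize is a sufficiently small share of the total, and costs are small, the best number is $n^*$ or $n^*+1$.

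The reason lies in what silence means. If rivals disclose their breakthroughs, each silent rival is evidence that the project is infeasible. With twice as many firms, pessimism sets in twice as fast, and total search is unchanged. If rivals withhold, silence means only that nobody has finished the product. This is weaker evidence, so firms persist. But a secret is worth less in a crowded race, because more rivals will rediscover it. Beyond $n^*$, an early inventor takes the patent, and silence is informative again.

Two further results concern policy. A monopoly is at least as good as every equilibrium of every industry size if and only if $2c\ge H(p_1+p_2)$, given that a monopolist would search at all. And for $\mu<H$ and $n\le n^*$, no other rule for dividing the prizes improves the exponent above. For parameters outside the cases just described, we obtain $F_n$ exactly at small costs, but we do not have a general closed rule for the best $n$.

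Section 2 discusses related work and Section 3 sets up the game. Section 4 contains the results and an example, and Section 5 concludes. The longer proofs are in the appendices.

\section{Literature Review}

The effect of the number of rivals on innovation has been studied since Loury \cite{Loury} and Lee and Wilde \cite{LW}. In research tournaments it can be optimal to restrict entry, because a large field dilutes each contestant's incentive \cite{Taylor,FM}. Aghion et al.\ \cite{Aghion} obtain an inverted-U relation between product market competition and innovation. Our non-monotonicity has a different source: entry changes what firms reveal, and hence what they learn.

A second literature asks when an intermediate result is disclosed \cite{SG,BM,HS,BBM,Kocourek} and how the rights of independent inventors affect secrecy \cite{DF,Shapiro}. Banerjee, Goel and Krishnaswamy \cite{BGK} and Bergstrom, Foster and Song \cite{BFS} give conditions under which many researchers share partial results at once. The latter also show that sharing can slow research by deterring participation. In both of these papers the difficulty of each stage is known, so silence does not discourage anyone.

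Choi \cite{Choi} introduced learning about the success rate into a two-stage race. Dosis and Muthoo \cite{DM} study a two-stage race with unknown viability, and Hoppe-Wewetzer, Katsenos and Ozdenoren \cite{HKO} compare public and private learning under rivalry. The idea that hidden successes and a shared prize can prolong experimentation is due to Halac, Kartik and Liu \cite{HKL}. Our exit condition is a two-stage counterpart of the one in their hidden equal-sharing contest. There, and in Bimpikis, Ehsani and Mostagir \cite{BEM}, a designer shapes what contestants learn. Here secrecy must be in the interest of the firms, and this is what limits the useful number of competitors.

The closest paper is Song and Zhao \cite{SZ}. The model, the disclose-withhold-exit pattern, and the threshold $2c=H(p_1+p_2)$ for comparing one firm with two are theirs. They consider two firms and symmetric, piecewise continuous strategies. We use neither their assumption A2, that $p_1H>p_2\mu$, nor their assumption A3.

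\section{Model}

\subsection{The R\&D Competition Game}

There are $n$ firms. Time is continuous and there is no discounting. Stage 1 is feasible with probability $\alpha\in(0,1)$. If it is feasible, each searching firm solves it independently at rate $H$. Otherwise nobody ever does. Search costs $c>0$ per unit of time. A firm may exit at any date, and exit is irreversible and unobserved.

A firm that solves stage 1 does so privately. It stops paying $c$ and starts stage 2, which is costless and is completed at rate $\mu>0$. We call such a firm a \emph{holder}. A \emph{laggard} is a firm that has neither solved stage 1 nor exited.

A holder may disclose at any time. The prize $p_1>0$ is then divided equally among the current holders, and all firms that have not exited work on stage 2. The first firm to complete stage 2 receives $p_2>0$, and this publicly ends the game. If $p_1$ has not yet been awarded, it is then divided equally among the holders. Holders never exit, and nobody exits after a disclosure. For $n=2$ this is the game of \cite{SZ}.

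We choose units in which $H=1$ and $p_1+p_2=1$. From now on, $\mu$ stands for $\mu/H$ and $c$ for $c/(H(p_1+p_2))$. We write
\[
p=\frac{p_1}{p_1+p_2},\qquad \beta=\frac{1-\alpha}{\alpha}.
\]
We keep one assumption from \cite{SZ} throughout.

\medskip\noindent\textbf{A1.} $c<\alpha$, or equivalently $\beta c<1-c$. A monopolist then starts to search.

\subsection{Strategy, Information and Equilibrium}

Call a disclosure or a completion of stage 2 a \emph{public event}. Nothing remains to be decided after the first public event, and before it a firm sees only its own progress. A \emph{plan} is therefore a pair $(\theta,d)$. The firm exits at $\theta\in[0,\infty]$ if it is still unsuccessful, and it discloses at $d(\sigma)\in[\sigma,\infty]$ if it solves stage 1 at date $\sigma$. It still counts as a laggard at $\theta$ itself. A \emph{strategy} is a private randomization over plans, with $d$ jointly measurable in $\sigma$ and the randomization. \emph{Equilibrium} means Nash equilibrium. In an equilibrium, almost every plan used is a best response.

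Probabilities below are conditional on feasibility. We define each firm's dates of solution, disclosure and completion as if it were alone, so these dates are independent across firms. A firm is \emph{silent through $t$} if it has neither disclosed nor completed at or before $t$.

Suppose that there are $k$ holders and $m-k$ laggards at the first public event. If the event is a disclosure, each holder expects $p/k+(1-p)/m$ and each laggard expects $(1-p)/m$. If it is a completion, each holder is equally likely to be the one who completed. We may therefore treat a completion as paying $1/k$ to every holder.

Let $S_i(t)$ be the probability that all rivals of firm $i$ are silent through $t$. Let $U_i(t,d)$ be the expected reward of $i$, counted on that event only, if it solves at $t$ and plans to disclose at $d$. Let $B_i(dt)$ be the reward that $i$, as a laggard, expects from a first public event in $dt$. The payoff of a plan, divided by $\alpha$, is
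\begin{equation}\label{pay}
\int_0^\theta\Big\{e^{-t}\big[U_i(t,d(t))-cS_i(t)\big]-\beta c\Big\}\,dt+\int_{[0,\theta]}e^{-t}B_i(dt).
\end{equation}

The \emph{failure probability} $F$ is the probability that nobody solves a feasible stage 1. The project succeeds with probability $\alpha(1-F)$. By \eqref{pay}, a monopolist has $F_1=\beta c/(1-c)$.

Consider next a firm that searches from date $0$ and never discloses. At date $t$ it is a silent holder with probability $w(t)$ and silent with probability $s(t)$, and the odds that a silent firm is a holder are $z(t)$, where
\[
z(t)=\int_0^te^{(1-\mu)y}\,dy,\qquad w(t)=e^{-t}z(t),\qquad s(t)=e^{-t}(1+z(t)).
\]
Note that $s'=-\mu w$ and $1+z(t)\le e^t$.

A \emph{secret race} starts with $k\ge1$ holders and $m-k\ge1$ laggards. The laggards search for a further time $x$, and nobody discloses. Each firm's expected reward is then its probability of completing first. Let $\ell_{k,m}(x)$ be this probability for a laggard, and put $q_m(x)=m\,\ell_{1,m}(x)$. For $m\ge2$ define
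\begin{equation}\label{pbar}
\bar p_m=\mu\int_0^\infty e^{-(1+\mu)t}s(t)^{m-2}\,dt .
\end{equation}
These numbers decrease strictly from $\bar p_2=\mu/(1+\mu)$ to $0$. The \emph{secrecy threshold} is
\[
n^*=\max\big(\{1\}\cup\{m\ge2:\ \bar p_m\ge p\}\big).
\]

\begin{lem}\label{race}
(a) $\ell_{k,m}(x)$ is nonincreasing in $k$ and nondecreasing in $x$, and $q_m(x)$ is nondecreasing in $m$.

(b) $q_m$ increases continuously and strictly from $0$ to $1-\bar p_m$, and
\begin{equation}\label{q}
q_m(x)=m\int_0^xe^{-(1+\mu)t}\int_0^1(1-y)\big(e^{-t}+yw(t)\big)^{m-2}dy\,dt .
\end{equation}

(c) For $n>n^*$, let $L_n$ be the solution of $q_n(L_n)=1-p$. Then
\begin{equation}\label{Lbound}
\frac{p-\bar p_n}{2}\le\min\Big\{s(L_n)^{n-1},\ \frac1{n(1-e^{-L_n})}\Big\},
\end{equation}
and $\kappa:=\sup_{n>n^*}nL_n$ is finite.
\end{lem}

\begin{proof}
(a) Turning another laggard into a holder makes that firm finish earlier, so $\ell_{k,m}$ falls with $k$. Extending the search makes it more likely that the winner is one of the laggards, so $\ell_{k,m}$ rises with $x$.

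Let $\Psi(t)$ be the probability that a laggard has not completed by $t$. Put $R(t)=e^{-\mu t}/\Psi(t)$ for finite $t$, and $R(\infty)=0$. Since $\Psi'\ge-\mu\Psi$, the function $R$ is nonincreasing. Moreover,
\[
q_m(x)=m\int_0^\infty e^{-\mu t}\Psi^{m-2}\,(-d\Psi)=\int_0^\infty R\;d(1-\Psi^m).
\]
This is the expectation of $R$ at the earliest of $m$ independent completion dates, so it rises with $m$.

(b) For $x=\infty$ we have $\Psi=s$ and $R'=-\mu e^{-(1+\mu)t}/s^2$. Integration by parts gives $q_m(\infty)=1-\bar p_m$.

The initial holder's reward is the reciprocal of the number of holders at the first completion. It starts at $1$. When a laggard solves after $J$ others have done so, it falls by
\[
\frac1{(J+1)(J+2)}=\int_0^1(1-y)y^J\,dy .
\]
The total expected fall is $(m-1)\ell_{1,m}(x)$. Integrating over the date at which a given laggard solves gives \eqref{q}.

(c) Compare the races with search times $L_n$ and $\infty$. The initial holder's rewards differ in expectation by $\frac{n-1}n(p-\bar p_n)$. The two races coincide until $L_n$, so the difference is at most the holder's reward in the first race on the event of no completion by $L_n$. This is at most $\int_0^1(e^{-L_n}+yw(L_n))^{n-1}dy$. Bounding $y$ by $1$, or $w(L_n)$ by $1-e^{-L_n}$, gives \eqref{Lbound}. Since $p-\bar p_n\ge p-\bar p_{n^*+1}>0$, the sequence $n(1-e^{-L_n})$ is bounded, and hence so is $nL_n$.
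\end{proof}

For $2\le n\le n^*$ we set $L_n=\infty$. In all cases $q_n(x)<1-p$ for $x<L_n$.

The meaning of $L_n$ is simple. The holders share whatever the laggards do not get. A laggard gets $(1-p)/n$ after a disclosure, and $q_n(x)/n$ if a sole holder keeps the secret and search lasts for a further time $x$. So $L_n$ is the longest remaining search time for which secrecy pays.

\section{Results}

\subsection{Characterization of Unique Equilibrium}

Fix $n\ge2$ and an equilibrium, and write $L=L_n$. Let $\tau$ be the smallest essential infimum of the firms' exit dates, and $T$ the largest essential supremum. A plan with $\theta>1/(\beta c)$ has a negative payoff, so $T<\infty$. We bound disclosure by working backwards from $T$, and we bound secrecy by working forwards from date $0$. Together the two bounds will force $\tau=T$.

Call a disclosure at date $t$ \emph{idle} if, with probability one, every rival of the discloser has an exit date below $t$. An idle disclosure pays $1/k$ to each of the $k$ holders, just as continued secrecy would.

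\begin{lem}\label{late}
Almost surely, no firm plans a non-idle disclosure at a date later than $T-L$.
\end{lem}

\begin{proof}
Let $t^*\le T$ be the essential supremum of the planned dates of non-idle disclosures, and suppose that $t^*>T-L$. Fix $x$ with $T-t^*<x<L$, and put $g=(1-p-q_n(x))/n^2>0$. Choose $\delta>0$ with $T-t^*+\delta<x$ and $n\delta<ge^{-nT}$. With positive probability, some firm plans a non-idle disclosure at a date $t\in(t^*-\delta,t^*]$. We show that it gains by never disclosing.

Condition on the rivals' plans and on a history up to $t$ with no earlier public event. If there is no laggard, the change makes no difference. Otherwise let there be $k$ holders and $m-k\ge1$ laggards. The probability that some laggard solves in $(t,t^*]$ is at most $n\delta$, and all rewards lie in $[0,1]$. There are two cases.

Suppose that another current holder plans a non-idle disclosure. Unless a laggard solves in $(t,t^*]$, the first public event then occurs with the same $k$ holders and no more laggards than at $t$. The change therefore costs at most $n\delta$.

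Suppose that no other current holder plans one. Unless a laggard solves in $(t,t^*]$, all later disclosures are idle, and the firm gets its reward from a race without disclosure. In that race each laggard searches for less than $x$. By Lemma \ref{race}(a), the laggards together win with probability at most $(m-k)q_n(x)/m$. After a disclosure at $t$ they would get $(m-k)(1-p)/m$. The holders share the remainder equally, so the change gains at least $g-n\delta$.

Let $\rho$ be the probability that some rival has an exit date of at least $t$. It is positive because the disclosure is not idle. A laggard exists with probability at most $\rho$. The second case includes the event that a laggard exists and no rival has solved by $t$, and this event has probability at least $e^{-nT}\rho$. The expected gain is thus at least $\rho(ge^{-nT}-n\delta)>0$, a contradiction.
\end{proof}

The opposite bound must hold whatever the rivals disclose, and their disclosures could in principle help a holder. We therefore let the holder see everything and control all disclosure, and use a standard verification argument for optimal stopping. Let $v_k(x)$ be a holder's reward in the secret race with $k$ holders and $n-k$ laggards, with $v_n=1/n$. Put
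\[
D_k=\frac pk+\frac{1-p}n,\qquad M_k(x)=\max\{D_k,v_k(x)\}.
\]

\begin{lem}\label{stop}
Consider any strategies under which no firm exits before a date $\tau$.

(a) $M_k(x)=v_k(x)$ for $x\le L$, and $M_1(x)=D_1$ for $x>L$.

(b) Each of $k$ holders at a date $t\le\tau$ expects at most $M_k(\tau-t)$.

(c) For each $\varepsilon>0$ there is $g>0$ such that a sole holder at a date $t\le\tau-L-2\varepsilon$, who plans to disclose at $d>t$, expects at most $D_1-g\min\{d-t,\varepsilon\}$.
\end{lem}

\begin{proof}
For $k<n$,
\[
v_k(x)-D_k=\frac{n-k}k\Big(\frac{1-p}n-\ell_{k,n}(x)\Big).
\]
Lemma \ref{race} gives (a). It also shows that the set $\mathcal C=\{(k,x):v_k(x)\ge D_k\}$ is preserved when $k$ rises or $x$ falls.

Before $\tau$, the number of holders rises at rate $n-k$, and a completion pays $1/k$ at rate $k\mu$. The associated operator is
\[
(\Lambda\varphi)_k=(n-k)(\varphi_{k+1}-\varphi_k)+k\mu\Big(\frac1k-\varphi_k\Big).
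\]
We have $v_k(0)=1/k$ and $(\Lambda v(x))_k=v_k'(x)\le0$. Also,
\[
(\Lambda D)_k=(n-k)\Big[\frac{\mu(1-p)}n-\frac p{k(k+1)}\Big].
\]
If the bracket is nonnegative at $k$, it is nonnegative at all larger values, and Dynkin's formula gives $v_k(x)\ge D_k$ for all $x$. Hence $(\Lambda D)_k<0$ whenever $(k,x)\notin\mathcal C$.

Follow the process $M_k(\tau-t)$, frozen at $1/k$ after a completion. Its drift is zero in $\mathcal C$. Outside $\mathcal C$ its drift is
\[
(n-k)\big(M_{k+1}(x)-D_k\big)+k\mu\Big(\frac1k-D_k\Big).
\]
If $M_{k+1}=D_{k+1}$, this equals $(\Lambda D)_k<0$. If $M_{k+1}=v_{k+1}$, it is less than $(\Lambda v)_k\le0$, because $D_k>v_k$. So the process is a supermartingale.

A disclosure by any firm up to date $\tau$ pays a holder $D_k\le M_k$. If there is no public event by $\tau$, the holder gets at most $1/k=M_k(0)$. Optional stopping proves (b).

For (c), the drift at $k=1$ is continuous and negative on $[L+\varepsilon,\tau]$, so it is bounded away from zero there. With probability at least $e^{-(n+\mu)\varepsilon}$, the firm remains the sole holder, with no public event, for the time $\min\{d-t,\varepsilon\}$.
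\end{proof}

\begin{lem}\label{early}
In equilibrium, almost surely, every solution obtained before $\tau-L$ is disclosed at once.
\end{lem}

\begin{proof}
Let $t_0\ge0$ be the supremum of the dates before which almost all solutions are disclosed at once. Suppose that $t_0+3\varepsilon<\tau-L$ for some $\varepsilon>0$, and take $0<\delta\le\varepsilon$. Consider a firm that solves at $t\in[t_0,t_0+\delta)$ and plans to disclose at $d>t$. Put $\Delta=\min\{d-t,\varepsilon\}$.

Given silence, some rival is a holder with probability at most $n\delta$. If none is, the delay costs at least $g\Delta$ by Lemma \ref{stop}(c). If some rival is, the delay gains at most $(n\mu+1/\varepsilon)\Delta$. Indeed, when $d\le t+\varepsilon$ a gain requires a completion before $d$, because $D_k$ decreases in $k$. When $d>t+\varepsilon$ the gain is at most $1=\Delta/\varepsilon$.

For small $\delta$, every delay is therefore strictly worse than immediate disclosure. This contradicts the definition of $t_0$.
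\end{proof}

The same length $L$ appears in Lemmas \ref{late} and \ref{early}. The last firm to leave thus has at least as long a period of secrecy behind it as the first. When costs are small, a rival that may be hiding a solution is more encouraging than a rival known to have failed. The first firm to leave would then have the stronger reason to stay, so all firms must leave together. To state the result, let
\[
\Phi_n(z)=\sum_{k=0}^{n-1}\binom{n-1}k\Big(\frac1{k+1}-c\Big)z^k
=\int_0^1(1+yz)^{n-1}dy-c(1+z)^{n-1}.
\]

\begin{thm}\label{eq}
There is $c_0>0$, depending only on $p$ and $\mu$, with the following property. Let $n\ge2$, let A1 hold, and let $c<\max\{1/n,c_0\}$. Then the equation
\begin{equation}\label{exit}
e^{-nt}\,\Phi_n\big(z(\min\{t,L_n\})\big)=\beta c
\end{equation}
has a unique solution $t_2>0$. Put $t_1=\max\{t_2-L_n,0\}$. An equilibrium exists, and in every equilibrium, almost surely, each firm
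\begin{itemize}
\item discloses at once a solution obtained before $t_1$;
\item withholds through date $t_2$ a solution obtained between $t_1$ and $t_2$;
\item exits at $t_2$ if it has no solution and there has been no public event.
\end{itemize}
The failure probability is
\begin{equation}\label{F}
F_n=e^{-nt_2}=\frac{\beta c}{\Phi_n(z(t_2-t_1))}<F_1 .
\end{equation}
\end{thm}

\begin{proof}
See Appendix A.
\end{proof}

The only freedom left concerns disclosures after $t_2$, which affect no payoff. For $n=2$ and $p>\bar p_2$, formula \eqref{q} gives $e^{-(1+\mu)L_2}=p-\mu(1-p)$, which is the length of the withhold region in \cite{SZ}.

\subsection{Welfare Analysis}

Following \cite{SZ}, we rank industries by their probability of success, so a lower $F_n$ is better. In \eqref{F}, competition acts only through $\Phi_n$, and $\Phi_n(0)=1-c$ for every $n$. The entire gain over a monopoly therefore comes from the period of secrecy. Define
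\[
\gamma_n=\frac n{1+(n-1)\mu},\qquad G_n=\int_0^1\big(1+y\,z(L_n)\big)^{n-1}dy,\qquad G_1=1,
\]
where $z(\infty)=1/(\mu-1)$ if $\mu>1$. We use $G_n$ only when $z(L_n)$ is finite.

\begin{thm}\label{main}
Fix $\alpha$, $\mu$ and $p$.

(a) For each $n\le n^*$, as $c\to0$,
\[
F_n\sim
\begin{cases}
\big(n(1-\mu)^{n-1}\beta c\big)^{\gamma_n}&\text{if }\mu<1,\\[2pt]
n^n\beta c\,\big(\ln(1/c)\big)^{-(n-1)}&\text{if }\mu=1,\\[2pt]
\beta c/G_n&\text{if }\mu>1.
\end{cases}
\]

(b) For all $c<\min\{\alpha,c_0\}$ and all $n>n^*$, we have $e^{-\kappa}\beta c\le F_n<F_1$.

(c) Suppose that $\mu\le1$ and $p\le\mu/(1+\mu)$. For all sufficiently small $c$, the unique number of firms that maximizes the probability of success is $n^*$. Moreover, $\inf_{n\ne n^*}F_n/F_{n^*}\to\infty$ as $c\to0$.

(d) Suppose that $\mu>1$ and that $p$ is below a positive bound depending on $\mu$. For all sufficiently small $c$, the maximum is attained, and only at $n^*$ or $n^*+1$.

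(e) For fixed $\mu$, we have $n^*\sim\pi\mu/(2p^2)$ as $p\to0$.
\end{thm}

\begin{proof}
See Appendix B.
\end{proof}

The exponent $\gamma_n$ has a direct interpretation. Under secrecy with $\mu<1$, a firm's own failure counts against feasibility at rate $1$, but a rival's long silence counts only at rate $\mu$. The firm therefore exits at about $\ln(1/c)/(1+(n-1)\mu)$, while the industry as a whole searches at rate $n$. With more than $n^*$ firms, each rival's silence counts at the full rate until the final period, and that period contains at most $\kappa$ units of total search.

Parts (a) and (b) also show that the gain from competition, $\sup_nF_1/F_n$, is unbounded as $c\to0$ if and only if the two conditions in (c) hold. The next result needs no assumption of small costs.

\begin{prop}\label{mono}
Let A1 hold. If $c\ge1/2$, every equilibrium with any number of firms has $F\ge F_1$. If $c<1/2$, then $F_2<F_1$.
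\end{prop}

\begin{proof}
See Appendix B.
\end{proof}

Thus, when the criterion of \cite{SZ} favors one firm over two, no larger industry and no choice of equilibrium can reverse the verdict.

\bigskip\noindent\textbf{Numerical Example}

Take $\alpha=0.8$ and $\mu=1/2$, as in \cite{SZ}, and let $p=1/4$. The substitution $u=e^{-t/2}$ gives $\bar p_n=\int_0^1u^2(2u-u^2)^{n-2}du$. For $n=2,\dots,6$ these numbers are $0.333$, $0.300$, $0.276$, $0.258$ and $0.243$. Hence $n^*=5$, and \eqref{q} gives $L_6\approx1.31$. The table shows the gain $F_1/F_n$, computed from \eqref{exit} to two significant digits.
\begin{center}
\begin{tabular}{l|cccccc}
$n$&1&2&3&4&5&6\\\hline
$c=10^{-2}$&1&7.3&26&68&150&46\\
$c=10^{-4}$&1&34&290&1500&5600&48
\end{tabular}
\end{center}
At the lower cost, admitting a sixth firm makes failure more than a hundred times as likely.

\bigskip\noindent\textbf{Discussion}

A sponsor might change the reward rule as well as the number of firms. Call a rule \emph{admissible} if it assigns nonnegative rewards, totalling at most $1$, as a function of the history up to the first public event. It must pay nothing if stage 1 is never solved, and nothing to a firm that has exited. The timing of the game and what firms observe stay the same. This class includes first-to-file and first-to-invent rules, prizes that depend on the date, and rules that favor particular firms.

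\begin{prop}\label{rules}
Let $\mu<1$. For each $n$ there is $C>0$, depending only on $n$, $\mu$ and $\alpha$, such that $F\ge Cc^{\gamma_n}$ for every $c<\alpha$, every admissible rule and every equilibrium.
\end{prop}

\begin{proof}
See Appendix B.
\end{proof}

With a slow second stage and small costs, a sponsor facing $n$ firms therefore attains the best possible exponent by sharing among independent inventors and setting $p\le\bar p_n$. Any larger intermediate share gives exponent $1$. By Theorem \ref{main}(e), the share compatible with secrecy shrinks like $n^{-1/2}$.

Our last result describes very large industries. It also shows that some restriction on $p$ is needed in parts (c) and (d) of Theorem \ref{main}.

\begin{prop}\label{large}
(a) Let $X>0$ solve $(1-e^{-X})/X=p$. For all sufficiently small $c$, we have $F_n\to\beta c\,e^{-X}/(p-c)$ as $n\to\infty$.

(b) Fix $\mu$. If $p$ is sufficiently close to $1$, then for all sufficiently small $c$ the sequence $F_n$ is strictly decreasing.
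\end{prop}

\begin{proof}
See Appendix B.
\end{proof}

In the example, the gain from an unlimited number of firms tends to about $12.6$ as $c\to0$, whereas the gain from five firms is unbounded.

\section{Conclusion}

We have solved the Song--Zhao competition for any number of identical firms at small research costs. Competition raises the probability of success only through the period in which firms withhold their breakthroughs, and there is an explicit largest industry in which they do so throughout the search. When development is no faster than discovery and two firms would keep a secret, that industry size is optimal at small costs. One more firm then removes all but a bounded part of the gain from competition.

Several questions remain. We have not characterized equilibria when $c\ge\max\{1/n,c_0\}$. Outside Theorem \ref{main}(c)--(d) and Proposition \ref{large}(b), the best number of firms at small costs must be found from \eqref{F}. Finally, our welfare measure ignores duplicated costs and the speed of development, both of which count against secrecy.

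\appendix
\section{Proof of Theorem \ref{eq}}

Write $f(k)=1/(k+1)-c$, and let $\E[Z;E]$ denote the expectation of $Z$ times the indicator of $E$. Define
\[
\nu=1+\frac{2(1+\kappa)e^\kappa}p,\qquad c_0=\min\Big\{\frac1{n^*},\ \frac p{2+2\nu}\Big\}.
\]
Under the hypothesis of the theorem, either $c<1/n$, or
\begin{equation}\label{many}
n>n^*,\qquad nL\le\kappa,\qquad c<\frac p{2+2\nu}.
\end{equation}
The proof has five parts.

\medskip\noindent\textbf{Part I: equation \eqref{exit} has a unique solution.}
Let $z$ be finite with $0\le z\le z(L)$. Let $K$ and $K'$ be binomial with success probability $z/(1+z)$ and with $n-1$ and $n-2$ trials respectively. Then
\[
\Phi_n(z)=(1+z)^{n-1}\E f(K),\qquad \Phi_n'(z)=(n-1)(1+z)^{n-2}\E f(K'+1).
\]
We have $\E f(K)\ge\E f(K'+1)$, since $f$ is decreasing. The latter expectation is positive. This is clear if $c<1/n$. Under \eqref{many}, $\E K'\le n(1-e^{-L})\le\kappa$, and Jensen's inequality gives $\E f(K'+1)\ge1/(2+\kappa)-c>0$. Hence
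\begin{equation}\label{phi}
0<(1+z)\Phi_n'(z)\le(n-1)\Phi_n(z).
\end{equation}
Since $z'(t)=1+(1-\mu)z(t)\le1+z(t)$, the function $e^{-(n-1)t}\Phi_n(z(\min\{t,L\}))$ is positive and nonincreasing. The left side of \eqref{exit} therefore decreases strictly from $1-c$ to $0$, and A1 gives a unique solution $t_2>0$. Also, $\Phi_n(z)>1-c$ for $z>0$, which gives the inequality in \eqref{F}.

\medskip\noindent\textbf{Part II: conditions at the first and last exit dates.}
This part uses only A1. Fix an equilibrium. Let $i$ be a firm whose exit date has essential infimum $\tau$, and $j$ a firm whose exit date has essential supremum $T$. They may be the same firm.

Call a firm \emph{quiet} if it neither completes stage 2 nor makes a non-idle disclosure before $T$. For a firm $h$, let $N_h$ be the number of its rivals that ever solve stage 1, and put
\[
A_h=\E[f(N_h);\ \text{all rivals of $h$ are quiet}].
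\]
Let $K_t$ be the number of rivals of the firm in question that have solved by $t$. We claim that
\begin{align}
\beta c&\ge e^{-\tau}\big[U_i(\tau,\infty)-cS_i(\tau)\big],\label{first}\\
\beta c&\ge e^{-\tau}\,\E\Big[\frac p{1+K_\tau}-c;\ \text{rivals of $i$ are silent through }\tau\Big],\label{first2}\\
\beta c&\le e^{-T}A_j.\label{last}
\end{align}

Firm $i$ has optimal plans with exit dates at or arbitrarily close to $\tau$. Extend such a plan to $\tau+\varepsilon$, and never disclose a solution found in the added time. This cannot be profitable, and the last term of \eqref{pay} does not fall. In the limit we get
\[
\int_\tau^{\tau+\varepsilon}\big\{e^{-t}[U_i(t,\infty)-cS_i(t)]-\beta c\big\}dt\le0 .
\]
The function $S_i$ is right-continuous. For $t>\tau$, a firm that solves at $\tau$ is in the same position as one that solves at $t$ unless there is a public event in between, so
\[
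U_i(\tau,\infty)\le U_i(t,\infty)+\mu(t-\tau)+S_i(\tau)-S_i(t).
\]
Dividing the integral by $\varepsilon$ and letting $\varepsilon\to0$ gives \eqref{first}. The same argument with immediate disclosure, which pays at least $p/(1+K_t)$, gives \eqref{first2}. If $T=0$, then \eqref{first} reads $\beta c\ge1-c$, contrary to A1. Hence $T>0$.

For \eqref{last}, take an optimal plan of $j$ with exit date $T$ if its exit distribution has an atom there. Otherwise take optimal plans with exit dates increasing to $T$. Shorten the plan to $T-\varepsilon$, where $\varepsilon<\min\{T,L\}$. A rival's disclosure in the removed interval would not be idle, so by Lemma \ref{late} the last term of \eqref{pay} is unchanged. A firm that solves at $t$ gets at most $1/(1+K_t)$. Therefore
\[
\int_{T-\varepsilon}^T\big\{e^{-t}\,\E[f(K_t);\ \text{rivals of $j$ are silent through }t]-\beta c\big\}dt\ge0 .
\]
No disclosure by a rival of $j$ before $T$ is idle. The expectation thus tends to $A_j$ as $t\uparrow T$, which proves \eqref{last}.

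\medskip\noindent\textbf{Part III: all firms exit at the same date.}
Suppose that $\tau<T$, and put $\hat z=z(\min\{T,L\})$. For a firm $h$, let $u_h$ be the probability that it never solves, $r_h$ the probability that it is quiet, and $b_h$ the probability that it is silent through $\tau$. Then
\begin{equation}\label{squeeze}
e^{-T}\le u_h\le e^{-\tau},\qquad e^{-T}(1+\hat z)\le r_h\le b_h\le e^{-\tau}(1+\hat z).
\end{equation}
The bounds on $u_h$ are immediate. For the lower bound on $r_h$, let $x=\min\{T,L\}$. If $h$ searched forever, then with probability $e^{-(T-x)}s(x)=e^{-T}(1+\hat z)$ it would neither solve by $T-x$ nor complete before $T$. On that event it is quiet, by Lemma \ref{late}. Next, $r_h\le b_h$ because no disclosure up to $\tau$ is idle. Finally, by Lemma \ref{early}, silence through $\tau$ requires no solution before $\tau-L$ and no completion by $\tau$. This has probability $e^{-\tau}(1+z(\min\{\tau,L\}))$.

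Let $Y$ be the reward of firm $i$ if it solves at $\tau$ and never discloses. Let $E$ be the event that its rivals are silent through $\tau$ but are not all quiet. If $i\ne j$, let $N'$ be the number of solvers among the other $n-2$ firms, and put
\[
a_k=\E[f(N'+k);\ \text{these $n-2$ firms are quiet}],\qquad k=0,1.
\]
Clearly $a_0\ge a_1$. We need two further facts:
\begin{equation}\label{signs}
a_1\ge0,\qquad\text{and}\qquad \E[Y-c\mid E]>0\ \text{ if }\Pr(E)>0 .
\end{equation}
If $c<1/n$ both are immediate, since $N'+1\le n-1$ and $Y\ge1/n$.

To prove \eqref{signs} under \eqref{many}, let $\rho_h=1-u_h/b_h$ be the probability that $h$ ever solves, given that it is silent through $\tau$. Since $e^{-\tau}\le b_h\le e^{-\tau+L}$, we have $S_j(\tau)\le e^\kappa S_i(\tau)$. For the same reason, the mean of $K_\tau$ given silence is at most $\kappa$. By \eqref{first2} and Jensen's inequality,
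\[
\beta c\ge e^{-\tau}S_i(\tau)\Big(\frac p{1+\kappa}-c\Big)\ge e^{-\tau}S_i(\tau)\,\frac p{2(1+\kappa)} .
\]
By \eqref{last},
\[
\beta c\le e^{-\tau}S_j(\tau)\int_0^1\prod_{h\ne j}(1-\rho_hy)\,dy\le\frac{e^{-\tau}S_j(\tau)}{\sum_{h\ne j}\rho_h},
\]
where the integral is the mean of $1/(1+N_j)$ given silence through $\tau$. Together these give $\sum_h\rho_h\le\nu$.

A quiet firm solves with probability $1-u_h/r_h\le\rho_h$. So $N'$ has conditional mean at most $\nu$, and Jensen's inequality gives $a_1\ge0$.

For the second fact, condition on the rivals of $i$ being silent through $\tau$. They remain independent. Let $e_h\le\rho_h$ be the conditional probability that rival $h$ is not quiet, and let $\bar e=\sum_{h\ne i}e_h\le\nu$. Under this conditioning,
\[
\Pr(E)\ge1-\exp(-\bar e)\ge\frac{\bar e}{1+\bar e},\qquad \Pr(h\text{ solves},\,E)\le e_h+\rho_h\Pr(E).
\]
Thus $\E[N_i\mid E]\le1+2\nu$. Since $Y\ge p/(1+N_i)$, Jensen's inequality gives $\E[Y\mid E]\ge p/(2+2\nu)>c$. This proves \eqref{signs}.

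We now compare the two firms. If all rivals of $i$ are quiet, then by Lemma \ref{late} the first public event is a completion or an idle disclosure, so $Y\ge1/(1+N_i)$. Hence \eqref{first} implies
\begin{equation}\label{key}
\beta c\ge e^{-\tau}\big(A_i+\E[Y-c;E]\big).
\end{equation}
If $i=j$, then $A_j>0$ by \eqref{last}, and \eqref{key} gives $\beta c\ge e^{-\tau}A_j>e^{-T}A_j$. This contradicts \eqref{last}.

If $i\ne j$, then $\Pr(E)>0$, because $j$ may solve after $\tau$ and complete before $T$. By independence, \eqref{squeeze} and $a_0\ge a_1\ge0$,
\begin{align*}
A_i&=u_j(a_0-a_1)+r_ja_1\ \ge\ e^{-T}(a_0+\hat za_1),\\
A_j&=u_i(a_0-a_1)+r_ia_1\ \le\ e^{-\tau}(a_0+\hat za_1).
\end{align*}
So \eqref{key} gives $\beta c>e^{-\tau}A_i\ge e^{-T}A_j$, again contradicting \eqref{last}. We conclude that $\tau=T$.

\medskip\noindent\textbf{Part IV: the cutoffs.}
All firms exit at $T$, so no disclosure up to $T$ is idle. By Lemmas \ref{late} and \ref{early}, solutions obtained before $T-L$ are disclosed at once, and later ones are withheld through $T$. At date $T$, each firm is therefore unsuccessful with probability $e^{-T}$ and a silent holder with probability $e^{-T}\hat z$, where $\hat z=z(\min\{T,L\})$. It follows that
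\[
U_i(T,\infty)-cS_i(T)=A_j=e^{-(n-1)T}\Phi_n(\hat z).
\]
Now \eqref{first} and \eqref{last} show that $T$ solves \eqref{exit}. Thus $T=t_2$, and \eqref{F} follows.

\medskip\noindent\textbf{Part V: existence.}
Let every rival use the plan in the theorem and never disclose a solution obtained after $t_1$. We check that this plan is a best response.

A firm that solves before $t_1$ and has seen no public event is the sole holder. By Lemma \ref{stop}, it can get no more than $D_1$, which immediate disclosure gives. A holder at $t\in[t_1,t_2]$ can get no more than $v_k(t_2-t)$ when there are $k$ holders, and never disclosing gives this for every $k$. After $t_2$, disclosure makes no difference.

It remains to check the exit date. For $t\ge t_1$, write $S(t)=S_i(t)$ and
\[
U(t)=U_i(t,\infty)=\int_t^\infty\mu e^{-\mu(y-t)}S(y)\,dy .
\]
Then $U'=\mu(U-S)$ and $S'=-\mu\,\E[K_t;\text{silence}]$. Also $U\le\E[1/(1+K_t);\text{silence}]$. Therefore
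\[
(U-cS)'\le-\mu\,\E[K_tf(K_t);\ \text{silence}].
\]
Given silence, $K_t$ is binomial with odds $z\le z(L)$. The last expectation is a positive multiple of $z\Phi_n'(z)$, which is nonnegative by \eqref{phi}. So $U-cS$ is nonincreasing.

After $t_1$, the marginal payoff from staying is $e^{-t}(U-cS)-\beta c$. It is zero at $t_2$ by \eqref{exit}, so it is positive on $[t_1,t_2)$ and negative after $t_2$. Before $t_1$, the marginal payoff includes the rivals' disclosures and equals
\[
e^{-nt}\Big(D_1+(n-1)\frac{1-p}n-c\Big)-\beta c=e^{-nt}(1-c)-\beta c .
\]
This is at least the marginal payoff just after $t_1$, because $U(t_1)\le S(t_1)=e^{-(n-1)t_1}$. Exit at $t_2$ is therefore optimal. \qed

\section{Proofs of the Welfare Results}

\noindent\textbf{Proof of Theorem \ref{main}.}
(a) The case $n=1$ is immediate, so let $2\le n\le n^*$. Then $t_1=0$. Also $t_2\to\infty$ as $c\to0$, because $F_n<F_1\to0$.

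If $\mu<1$, then $z(t_2)\sim e^{(1-\mu)t_2}/(1-\mu)$ and $\Phi_n(z(t_2))\sim z(t_2)^{n-1}/n$. Equation \eqref{exit} becomes
\[
e^{-(1+(n-1)\mu)t_2}\sim n(1-\mu)^{n-1}\beta c,
\]
and we raise both sides to the power $\gamma_n$. If $\mu=1$, then $z(t)=t$ and $e^{-nt_2}t_2^{n-1}\sim n\beta c$. Hence $nt_2\sim\ln(1/c)$, and \eqref{F} gives the claim. If $\mu>1$, then $\Phi_n(z(t_2))\to G_n$.

(b) We have $\Phi_n(z(t_2-t_1))\le G_n\le e^{nL_n}\le e^\kappa$. Now use \eqref{F}.

(c) Here $n^*\ge2$. For $\mu<1$, the exponent $\gamma_n$ increases strictly from $\gamma_1=1$. For $\mu=1$, the power of the logarithm increases with $n$. By (a), $F_n/F_{n^*}\to\infty$ for each of the finitely many $n<n^*$, and $F_{n^*}=o(c)$. Part (b) covers all $n>n^*$ at once.

(e) The function $s$ is strictly decreasing, with $s(t)=1-\mu t^2/2+O(t^3)$ near $0$. Laplace's method applied to \eqref{pbar} gives $\bar p_n\sim\sqrt{\pi\mu/(2n)}$, which proves (e). Applied with an extra factor $1-s(t)$, it gives $\bar p_n-\bar p_{n+1}\asymp n^{-3/2}$.

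(d) Fix $\mu>1$ and let $p\to0$, so that $n^*\to\infty$. For $n\le n^*$, the numbers $G_n$ increase strictly. Since $1+yz\ge y(1+z)$ for $y\in[0,1]$,
\[
\ln G_{n^*}\ge(n^*-1)\ln\frac\mu{\mu-1}-\ln n^* .
\]
For $n^*+2\le n\le4n^*$, we have $p-\bar p_n>\bar p_{n^*+1}-\bar p_{n^*+2}\asymp(n^*)^{-3/2}$. The first bound in \eqref{Lbound} gives $-\ln s(L_n)=O((\ln n^*)/n)$, and so $nL_n=O(\sqrt{n^*\ln n^*})$.

For $n>4n^*$ and small $p$, we have $\bar p_n\le2p/3$. The second bound in \eqref{Lbound} gives $n(1-e^{-L_n})\le6/p$, and so $nL_n=O(\sqrt{n^*})$.

Since $\ln G_n\le nL_n$, it follows that for small $p$
\[
\sup\{G_n:\ n\ne n^*,\,n^*+1\}<G_{n^*}.
\]
Fix such a $p$. For $c<\min\{\alpha,c_0\}$ we have $F_n\ge\beta c/G_n$ for every $n$, while $F_{n^*}\sim\beta c/G_{n^*}$. This proves (d). \qed

\bigskip\noindent\textbf{Proof of Proposition \ref{mono}.}
Let $c\ge1/2$ and $n\ge2$, and let $u_h$ be the probability that firm $h$ never solves. Since $f(k)\le0$ for $k\ge1$, we have $A_j\le(1-c)\prod_{h\ne j}u_h$. Inequality \eqref{last} holds under A1 alone, and $e^{-T}\le u_j$. Hence $\beta c\le(1-c)F$, that is, $F\ge F_1$. If $c<1/2$, apply Theorem \ref{eq} with $n=2$. \qed

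\bigskip\noindent\textbf{Proof of Proposition \ref{rules}.}
Define $T$, $j$ and $u_h$ as before. Again $T\le1/(\beta c)$, and $F=\prod_hu_h\ge e^{-nT}$. If $T\le2$ there is nothing more to prove.

Otherwise, firm $j$ has an optimal plan with an exit date above $T-1$. Exiting at $T-2$ instead saves at least $c$ if the project is infeasible. If it is feasible, the change loses at most $1$, and only when $j$ is unsuccessful at $T-2$ and all its rivals are silent through $T-2$. Rival $h$ is unsuccessful at $T-2$ with probability at most $e^2u_h$, and it is a silent holder with probability at most $w(T-2)\le e^{2-\mu T}/(1-\mu)$. Thus
\[
\beta c\le e^{2-T}\prod_{h\ne j}\Big(e^2u_h+\frac{e^{2-\mu T}}{1-\mu}\Big).
\]
Since $e^{-T}\le u_h\le1$, each factor in the product is at most a constant times $u_h^\mu$. Moreover, $e^{-T}\le u_j^\mu F^{(1-\mu)/n}$. So $\beta c$ is at most a constant times $F^{\mu+(1-\mu)/n}=F^{1/\gamma_n}$. \qed

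\bigskip\noindent\textbf{Proof of Proposition \ref{large}.}
Take $c<\min\{\alpha,c_0\}$ so small that $e^{-\kappa}(1-c)>\beta c$. For every $n>n^*$, the left side of \eqref{exit} then exceeds $\beta c$ at $t=L_n$. Hence $t_2>L_n$ and $F_n=\beta c/\Phi_n(z(L_n))$. With $\epsilon=1/n$, formula \eqref{q} reads
\[
q_n(\epsilon x)=\int_0^xe^{-(1+\mu)\epsilon t}\int_0^1(1-y)\big(e^{-\epsilon t}+yw(\epsilon t)\big)^{1/\epsilon-2}dy\,dt .
\]

(a) As $n\to\infty$, the right side tends to $\int_0^x\int_0^1(1-y)e^{-(1-y)t}dy\,dt=1-(1-e^{-x})/x$, which increases strictly in $x$. So $nL_n\to X$ and $nz(L_n)\to X$. Therefore
\[
\Phi_n(z(L_n))\to\frac{e^X-1}X-ce^X=e^X(p-c).
\]

(b) For $p$ near $1$ we have $n^*=1$. The functions $\ln(e^{-u}+yw(u))$ and $\ln(1+yz(u))$ are analytic near $u=0$ and vanish there. Both $q_n(\epsilon x)$ and $\Phi_n(z(\epsilon x))$ therefore extend analytically to $\epsilon\in[0,1/2]$ for small $x$, with
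\[
q_n(\epsilon x)=\tfrac12x+O(x^2),\qquad \Phi_n(z(\epsilon x))=1-c+(1-\epsilon)\big(\tfrac12-c\big)x+O(x^2).
\]
The remainders have the same order after differentiation in $\epsilon$, uniformly for $c\le1/4$. By the implicit function theorem, $nL_n=2(1-p)+O((1-p)^2)$, with a remainder of the same kind. Hence
\[
\frac{d}{d\epsilon}\,\Phi_n(z(L_n))=-(1-2c)(1-p)+O\big((1-p)^2\big),
\]
which is negative when $p$ is close to $1$. So $F_n$ decreases strictly for $n\ge2$, and $F_2<F_1$ by Theorem \ref{eq}. \qed

\end{document}
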